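\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\Renyi}{R\'enyi~}
\newcommand{\mca}{\succeq^{\alpha}}
\newcommand{\cB}{\mathcal{B}_\alpha}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\AEC}{\mathrm{AEC}}
\newcommand{\BAC}{\mathrm{BAC}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\Renyi partial orders for binary-input channels without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The $\alpha$-more capable order compares two channels through their \Renyi mutual information at every input distribution. For binary input symmetric output (BISO) channels of equal $\alpha$-capacity, Hirche gave a sufficient condition in terms of Lorenz curves and deduced that the erasure channel and the binary symmetric channel are extremal. We remove the symmetry assumption, for all $\alpha\in(0,\infty)$. The outputs may be classical or, with the Petz version of the information, finite-dimensional quantum states. Channels of equal $\alpha$-capacity can only be comparable if they share an optimal input, and for all such pairs we give an exact formula for the information gap in terms of integrated Lorenz curves. For $\alpha\neq1$, the resulting sufficient condition covers strictly more BISO pairs than the earlier one. At fixed $\alpha$-capacity and optimal input, the extremes are an asymmetric erasure channel and a channel with two outputs. Finally, for $\alpha\notin\{\frac13,\frac12\}$, further integration yields a sequence of sufficient conditions that characterizes the order once explicit vanishing error terms are allowed.
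\end{abstract}

\section{Introduction}

Capacity alone does not tell us which of two channels to prefer when the input distribution is dictated by something else, such as a second receiver. The more capable order of K\"orner and Marton~\cite{KM} therefore compares mutual information at all inputs. Geng et al.~\cite{GNSW} used Lorenz curves to test this order for binary input symmetric output (BISO) channels of equal capacity, and found the binary erasure channel (BEC) at the top and the binary symmetric channel (BSC) at the bottom. Hirche~\cite{H} extended both results to \Renyi mutual information of order $\alpha$, discovered that they reverse for $\frac13\le\alpha\le\frac12$, and named channels beyond BISO and quantum settings as open directions. Other orders on BISO channels are studied in~\cite{HS}. The extremality results for Gallager's function in~\cite{Alsan,GLM} are also related, but they keep the input uniform and vary $\alpha$.

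Here we treat all binary-input channels, with classical or finite-dimensional quantum outputs. Without symmetry, one has to fix the optimal input along with the $\alpha$-capacity, and this excludes no comparable pair of equal $\alpha$-capacity. Within each resulting class, Theorem~\ref{Thm:main} expresses the information gap exactly through a new, integrated Lorenz curve. The formula contains the factor $(\frac1\alpha-2)(\frac1\alpha-3)$, which accounts for the reversal. It yields a sufficient condition that strictly improves~\cite[Theorem~1]{H} even for BISO channels (Proposition~\ref{Prop:compare}). Theorem~\ref{Thm:extremal} identifies the greatest and the least element of every class. Theorem~\ref{Thm:converse} is a converse. For $\alpha\notin\{\frac13,\frac12\}$, it shows that iterated Lorenz curves characterize the order on each class up to error terms that tend to zero. The three theorems include the Shannon case $\alpha=1$.

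\section{Preliminaries and technical tools}

\subsection{Notation}

Throughout, $\alpha\in(0,\infty)$ is fixed and $p=1/\alpha$. We write $\bar a=1-a$ and $a\ast b=a\bar b+\bar ab$. Logarithms are natural and $h$ is the binary entropy. An input distribution is identified with $x=P(X=0)$.

A classical binary-input channel is a pair $W=(P_0,P_1)$ of probability densities with respect to a measure $\mu$ on an arbitrary output space. A channel with quantum outputs is a pair $(\rho_0,\rho_1)$ of density matrices of finite size. A BISO channel has outputs $\pm1,\dots,\pm N$ and $P_0(y)=P_1(-y)=q_y$, where an output fixed by the symmetry is split into two halves. An \emph{asymmetric erasure channel} (AEC) erases input $i$ with probability $\epsilon_i$ and otherwise transmits it correctly. A \emph{binary asymmetric channel} (BAC) is any classical binary-input channel with two outputs.

\subsection{\Renyi mutual information}

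For $\alpha\ne1$, Sibson's mutual information~\cite{Sibson,Verdu} is
\begin{align}
I_\alpha(x,W)=\frac{\log\Phi_W(x)}{1-p},\qquad
\Phi_W(x)=\int\big(xP_0^\alpha+\bar xP_1^\alpha\big)^p\dd\mu .
\end{align}
For quantum outputs we take $\Phi_W(x)=\Tr(x\rho_0^\alpha+\bar x\rho_1^\alpha)^p$, which gives the information derived from the Petz \Renyi divergence~\cite{SW}. For $\alpha=1$ we use the Shannon and Holevo information. The $\alpha$-capacity is $C_\alpha(W)=\max_xI_\alpha(x,W)$.

We will compute with
\begin{align}\label{Eq:H}
H_W(x)=\frac{\Phi_W(x)-x^p-\bar x^p}{p-1},
\end{align}
and with $H_W(x)=h(x)-I_1(x,W)$ if $\alpha=1$. At fixed $x$, this is a decreasing function of $I=I_\alpha(x,W)\in[0,\log2]$, with derivative $-e^{(1-p)I}$.

Quantum outputs are handled by Hein\"avaara's tracial joint spectral measure.

\begin{lemma}[Theorem 1.4 and Lemma 1.6 in~\cite{Hei}]\label{Lem:Hei}
For positive semidefinite matrices $A,B$ of equal size there is a positive measure $\nu$ on $[0,\infty)^2$ with the following property. If $f:\mathbb R\to\mathbb R$ is measurable, $f(t)/t$ is locally integrable and $\tilde f(s)=\int_0^1\frac{1-t}{t}f(st)\dd t$, then
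\begin{align}
\Tr\tilde f(xA+yB)=\int f(xa+yb)\dd\nu(a,b)\qquad\text{for all }x,y\in\mathbb R.
\end{align}
\end{lemma}

\begin{lemma}\label{Lem:quantum}
For every $\alpha$ and every $W=(\rho_0,\rho_1)$ there is a classical channel $W'$ with $I_\alpha(x,W')=I_\alpha(x,W)$ for all $x$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{Lem:Hei} to $A=\rho_0^\alpha$ and $B=\rho_1^\alpha$, and put $\mu=p(p+1)\nu$, $P_0=a^p$ and $P_1=b^p$. For $f(t)=|t|^p$ we have $\tilde f=f/(p(p+1))$, so $\Phi_{W'}=\Phi_W$. The cases $x=0,1$ show that $P_1$ and $P_0$ are probability densities. This settles $\alpha\neq1$.

For $\alpha=1$ take also $f(t)=t\log|t|$, for which $\tilde f(s)=\frac12s\log|s|-\frac34s$. The integrals converge absolutely, by Lemma~\ref{Lem:Hei} applied to $|f|$. Hence the entropies of $x\rho_0+\bar x\rho_1$ and of $xP_0+\bar xP_1$ differ by a constant independent of $x$, which cancels in the mutual information. \qed
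\end{proof}

For $\alpha\ne1$ this is the embedding into $L_p$ from~\cite{Hei}, read as a statement about channels. The case $\alpha=1$ is closely related to Frenkel's integral formula~\cite{Frenkel}. From now on a channel with quantum outputs is replaced by $W'$, and its curves are by definition those of $W'$. All proofs can thus be written for classical channels.

\subsection{\Renyi partial orders}

\begin{definition}[\cite{H}]
We call $W_1$ $\alpha$-more capable than $W_2$, and write $W_1\mca W_2$, if $I_\alpha(x,W_1)\ge I_\alpha(x,W_2)$ for all $x\in[0,1]$.
\end{definition}

Equivalently, $H_{W_1}\le H_{W_2}$. Unless $P_0=P_1$, the function $\Phi_W/(1-p)$, or $I_1(\cdot,W)$ if $\alpha=1$, is strictly concave, and $I_\alpha$ is an increasing function of it. A channel of positive $\alpha$-capacity therefore has a unique optimal input, which lies in $(0,1)$.

\begin{definition}
For $z\in(0,1)$, the class $\cB(C,z)$ consists of all binary-input channels, with classical or quantum outputs, for which $C_\alpha(W)=I_\alpha(z,W)=C$.
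\end{definition}

If $W_1\mca W_2$ and the $\alpha$-capacities agree, then an optimal input for $W_2$ is optimal for $W_1$. So two comparable channels of equal $\alpha$-capacity always lie in a common class. BISO channels lie in the classes with $z=\frac12$.

\subsection{$\alpha$-Lorenz curves}

We first recall the curves of~\cite{H}. For a BISO channel and $\alpha\ne1$, set $k(u)=u^p+\bar u^p$ and, omitting outputs that never occur,
\begin{align}\label{Eq:wu}
w_y=(q_y^\alpha+q_{-y}^\alpha)^p,\qquad
u_y=\frac{\min\{q_y^\alpha,q_{-y}^\alpha\}}{q_y^\alpha+q_{-y}^\alpha},\qquad y>0.
\end{align}
Let $d=\sum_yw_y$. The $\alpha$-Lorenz curve $F_W$ is the convex piecewise linear function on $[0,d]$ with $F_W(0)=0$ that has, for each $y$, a piece of length $w_y$ and slope $k(u_y)$. One has $F_W(d)=1$ and $\Phi_W(\frac12)=2^{1-p}d$, so fixing $d$ is the same as fixing the $\alpha$-capacity. By~\cite[Theorem~1]{H}, if two BISO channels have equal $\alpha$-capacity and $F_{W_1}\le F_{W_2}$, then $W_1\mca W_2$ for $\alpha\le\frac13$ and for $\alpha\ge\frac12$, while $W_2\mca W_1$ for $\frac13\le\alpha\le\frac12$.

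That construction pairs $y$ with $-y$. The following one needs no pairing.

\begin{definition}[Integrated $\alpha$-Lorenz curve]
For a binary-input channel $W$ and a reference input $z\in(0,1)$, let
\begin{align}
E_W(t)&=\int\min\big\{(z/\bar t)^pP_0,\;(\bar z/t)^pP_1\big\}\dd\mu, && 0<t<1,\\
L_W(s)&=\int_0^s(s-t)E_W(t)\dd t, && 0\le s\le1.
\end{align}
We call $L_W$ the integrated $\alpha$-Lorenz curve of $W$.
\end{definition}

The function $E_W$ is continuous and bounded by $2^p$. Within $\cB(C,z)$ the reference input is always $z$, and we abbreviate $L_i=L_{W_i}$, and likewise for the other curves. The next lemma is an instance of the classical representation of information measures as mixtures of Bayes errors, see~\cite{LV}.

\begin{lemma}\label{Lem:rep}
For $x\in(0,1)$ and $\xi=x\bar z/(x\ast z)$,
\begin{align}\label{Eq:rep}
H_W(x)=\Big(\frac{x\ast z}{z\bar z}\Big)^p\,\xi\bar\xi\int_0^1E_W(t)\,(\xi\ast t)^{p-2}\dd t .
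\end{align}
\end{lemma}
\begin{proof}
For $a,b\ge0$, splitting the integral at $u=b/(a+b)$ gives
\begin{align}
\int_0^1\min\Big\{\frac a{\bar u},\frac bu\Big\}^p\dd u=\frac{(a+b)^p-a^p-b^p}{p-1}.
\end{align}
For $p=1$ the right side is $(a+b)\log(a+b)-a\log a-b\log b$. With $a=xP_0^\alpha$ and $b=\bar xP_1^\alpha$, the $\mu$-integral of the right side is $H_W(x)$. On the left, substitute $u=\bar\xi t/(\xi\ast t)$. Writing $M=(x\ast z)/(z\bar z)$, we have
\begin{align}
\frac x{\bar u}=M(\xi\ast t)\frac z{\bar t},\qquad
\frac{\bar x}u=M(\xi\ast t)\frac{\bar z}t,\qquad
\dd u=\frac{\xi\bar\xi\dd t}{(\xi\ast t)^2}.
\end{align}
The claim follows from Tonelli's theorem. \qed
\end{proof}

We call $W_1$ and $W_2$ \emph{matched} if $\int_0^1(E_2-E_1)\dd t=\int_0^1t\,(E_2-E_1)\dd t=0$.

\begin{lemma}\label{Lem:match}
A channel matched to a member of $\cB(C,z)$ belongs to $\cB(C,z)$. All members have the same value of $\int_0^1E_W\dd t$, and for $\alpha\ne\frac12$ any two members are matched.
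\end{lemma}
\begin{proof}
By Lemma~\ref{Lem:rep}, $I_\alpha(\cdot,W)$ is differentiable on $(0,1)$. By the concavity noted above, $W\in\cB(C,z)$ if and only if this function has value $C$ and derivative $0$ at $z$. This amounts to prescribing the value and the $\xi$-derivative of the integral in~\eqref{Eq:rep} at $\xi=\frac12$. These are $2^{2-p}\int_0^1E_W\dd t$ and $(p-2)2^{3-p}\int_0^1(1-2t)E_W\dd t$. \qed
\end{proof}

\section{Main results}

We begin with the formula on which the other results rest.

\begin{theorem}[An exact formula and a sufficient condition]\label{Thm:main}
Let $\alpha\in(0,\infty)$ and $W_1,W_2\in\cB(C,z)$. For $x\in(0,1)$ and $\xi=x\bar z/(x\ast z)$,
\begin{multline}\label{Eq:main}
H_2(x)-H_1(x)=(p-2)(p-3)\,\frac{(x\ast z)^{p-4}}{(z\bar z)^{p-1}}\;x\bar x\,(x-z)^2\\
\times\int_0^1\big(L_2(t)-L_1(t)\big)(\xi\ast t)^{p-4}\dd t .
\end{multline}
In particular, $L_1\le L_2$ implies $W_1\mca W_2$ for $\alpha\in(0,\frac13]\cup[\frac12,\infty)$ and $W_2\mca W_1$ for $\alpha\in[\frac13,\frac12]$. For $\alpha\in\{\frac13,\frac12\}$, all members of $\cB(C,z)$ have the same information at every input.
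\end{theorem}
\begin{proof}
For $p=2$ both sides vanish by Lemmas~\ref{Lem:rep} and~\ref{Lem:match}. Otherwise the channels are matched, so $L_2-L_1$ and its derivative vanish at both $0$ and $1$. Its second derivative is $E_2-E_1$. Since $\partial_t(\xi\ast t)=1-2\xi$, two integrations by parts give
\begin{multline}
\int_0^1(E_2-E_1)(\xi\ast t)^{p-2}\dd t\\
=(p-2)(p-3)(1-2\xi)^2\int_0^1(L_2-L_1)(\xi\ast t)^{p-4}\dd t .
\end{multline}
Insert this in~\eqref{Eq:rep} and use $\xi\bar\xi=x\bar xz\bar z/(x\ast z)^2$ and $1-2\xi=(z-x)/(x\ast z)$ to obtain~\eqref{Eq:main}. The remaining claims follow from the sign of $(p-2)(p-3)$. \qed
\end{proof}

Next we show that this theorem contains~\cite[Theorem~1]{H}, and that its hypothesis is strictly weaker already for BISO channels. Equation~\eqref{Eq:LG} below also explains the name of $L_W$.

\begin{proposition}\label{Prop:compare}
Let $\alpha\ne1$ and $z=\frac12$. For BISO channels of equal $\alpha$-capacity, $F_1\le F_2$ implies $L_1\le L_2$. There are BISO channels of equal $\alpha$-capacity with $L_1\le L_2$ for which neither $F_1\le F_2$ nor $F_2\le F_1$.
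\end{proposition}
\begin{proof}
The function $k$ maps $[0,\frac12]$ bijectively onto an interval $J$. Put $\nu_W=\sum_yw_y\delta_{k(u_y)}$ and
\begin{align}
G_W(v)=\sum_yw_y\big(v-k(u_y)\big)_+=\max_{0\le t\le d}\big(vt-F_W(t)\big).
\end{align}
By convex duality, $F_1\le F_2$ is equivalent to $G_1\ge G_2$. Both $\nu_1$ and $\nu_2$ have mass $d$ and first moment $1$.

For BISO channels $E_W(t)=E_W(\bar t)$. As $E_1$ and $E_2$ have the same integral, $L_2-L_1$ is symmetric about $\frac12$, and it suffices to consider $s\le\frac12$. For $t\le\frac12$ we have $2^pE_W(t)=\sum_yw_y\,e(u_y,t)$, where
\begin{align}
e(u,t)=\begin{cases}k(u)\,\bar t^{-p},&t\le u,\\ u^p\,\omega(t),&t\ge u,\end{cases}
\qquad\omega(t)=t^{-p}+\bar t^{-p}.
\end{align}
Thus $2^pL_W(s)=\int\phi_s\dd\nu_W$, where the continuous function $\phi_s$ on $J$ is defined by $\phi_s(k(u))=\int_0^{1/2}(s-t)_+\,e(u,t)\dd t$.

Let $0<u<\frac12$, $\Delta=u^{p-1}-\bar u^{p-1}$ and $\Omega=\int_u^{1/2}\omega\dd t=(u\bar u)^{1-p}\Delta/(1-p)$. Since $k'(u)=p\Delta$,
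\begin{align}
\phi_s'(k(u))=\int_0^u(s-t)_+\,\bar t^{-p}\dd t+\frac{u^{p-1}}\Delta\int_u^{1/2}(s-t)_+\,\omega(t)\dd t .
\end{align}
We differentiate again, using
\begin{align}
\bar u^{-p}-\frac{u^{p-1}\omega(u)}\Delta=-\frac1{u\bar u\Delta},\qquad
\Big(\frac{u^{p-1}}\Delta\Big)'=\frac{(1-p)(u\bar u)^{p-2}}{\Delta^2}=\frac1{u\bar u\Delta\Omega},
\end{align}
and find
\begin{align}
-\phi_s''(k(u))=\frac1{p\,u\bar u\,\Delta^2\,\Omega}\int_u^{1/2}\big[(s-u)_+-(s-t)_+\big]\omega(t)\dd t .
\end{align}
This expression is jointly continuous in $(s,u)$, positive for $u<s$ and zero for $u\ge s$. So $\phi_s$ is concave. Write it as an affine function plus the integral of $-\phi_s''$ against the Green function of $J$. As $\nu_2-\nu_1$ annihilates affine functions, we obtain
\begin{align}\label{Eq:LG}
2^p\big(L_2(s)-L_1(s)\big)=\int_J\big(-\phi_s''(v)\big)\big(G_1(v)-G_2(v)\big)\dd v .
\end{align}
This proves the first claim.

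For the second, let $\Gamma=\Gamma_1-\eta\Gamma_2$, where $\Gamma_1$ and $\Gamma_2$ are nonzero, nonnegative tent functions with supports $k([0.1,0.2])$ and $k([0.3,0.4])$. For $s\le0.3$ the function $-\phi_s''$ vanishes on the second support. For $0.3\le s\le\frac12$ it is, uniformly in $s$, bounded away from zero on the first support and bounded on the second. Hence, for small $\eta>0$, we have $\int_J(-\phi_s'')\Gamma\dd v\ge0$ for all $s\le\frac12$.

The signed measure $\Gamma''$ has finite support, zero mass and zero first moment. Scale its positive and negative parts by a common factor so that their first moments are $1$, and call them $\nu_1$ and $\nu_2$. Each has the form $\sum_yw_y\delta_{k(u_y)}$ and belongs to the BISO channel with $q_y=w_y\bar u_y^p$ and $q_{-y}=w_yu_y^p$. The two channels have the same $d$, and $G_1-G_2$ is a positive multiple of $\Gamma$. So $L_1\le L_2$ by~\eqref{Eq:LG}, although $G_1-G_2$ takes both signs. \qed
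\end{proof}

We turn to extremal channels. The proof uses the cut criterion of Karlin and Novikoff~\cite{KN}. The two extremes play the role of the principal representations in the theory of Chebyshev systems~\cite{KS}.

\begin{theorem}[Extremal channels]\label{Thm:extremal}
Every nonempty class $\cB(C,z)$ contains an AEC and a BAC. For any such two channels and all $W\in\cB(C,z)$,
\begin{align}
\AEC\mca W\mca\BAC&\qquad\text{if }\alpha\in(0,\tfrac13]\cup[\tfrac12,\infty),\label{Eq:ext1}\\
\BAC\mca W\mca\AEC&\qquad\text{if }\alpha\in[\tfrac13,\tfrac12].\label{Eq:ext2}
\end{align}
For $\alpha\ne\frac12$ we also have $L_{\AEC}\le L_W\le L_{\BAC}$.
\end{theorem}
\begin{proof}
Let $R_W(\gamma)=\int\min\{\gamma P_0,P_1\}\dd\mu$. This function is concave, nondecreasing and at most $\min\{\gamma,1\}$, and $R_W(\gamma)/\gamma$ is nonincreasing. Moreover,
\begin{align}\label{Eq:ER}
E_W(t)=(\bar z/t)^pR_W(\gamma(t)),\qquad\gamma(t)=\Big(\frac{zt}{\bar z\bar t}\Big)^p,
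\end{align}
and $\gamma(t)$ increases from $0$ to $\infty$. Label the outputs of a BAC so that $a=P_0(1)$ and $b=P_1(0)$ satisfy $a+b\le1$. Then
\begin{align}
R_{\AEC}(\gamma)=\min\{\epsilon_0\gamma,\epsilon_1\},\qquad R_{\BAC}(\gamma)=\min\{\gamma,a\gamma+b,1\}.
\end{align}
It follows that the sets
\begin{align}
\{R_W<R_{\AEC}\}&=\{R_W/\gamma<\epsilon_0\}\cap\{R_W<\epsilon_1\},\label{Eq:setA}\\
\{R_{\BAC}<R_W\}&=\{a\gamma+b<R_W\}\label{Eq:setB}
\end{align}
are intervals, possibly empty.

\emph{Comparison.} For $\alpha=\frac12$ all members of the class are equivalent by Theorem~\ref{Thm:main}. Let $\alpha\ne\frac12$, so that all members are matched, and let $g$ be $L_W-L_{\AEC}$ or $L_{\BAC}-L_W$. Then $g$ and $g'$ vanish at $0$ and $1$, and $\{g''<0\}$ is an interval. So $g$ is convex, concave and convex on three consecutive, possibly degenerate, intervals. It is nonnegative on the outer two by the boundary conditions, and then on the middle one by concavity. Theorem~\ref{Thm:main} now gives~\eqref{Eq:ext1} and~\eqref{Eq:ext2}.

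By Lemma~\ref{Lem:match}, it remains to find an AEC and a BAC matched to a given $W$. If $E_W=0$, the noiseless channel serves as both, so assume $E_W\ne0$. We use the following observation about a continuous bounded $e$ with $\int_0^1e\dd t=0$. If $\{e<0\}$ is an initial segment $(0,\tau)$, then $\int te\dd t=\int(t-\tau)e\dd t\ge0$, strictly if the segment is nonempty. For a final segment the inequality is reversed.

\emph{Existence of the AEC.} Let $t_0=\int tE_W\dd t/\int E_W\dd t$, and define the continuous function
\begin{align}
\chi(\lambda)=\int_0^1(t-t_0)(\bar z/t)^p\min\{\gamma(t),\lambda\}\dd t,\qquad\lambda>0.
\end{align}
By Fubini's theorem, $\int_{\{P_0P_1>0\}}\chi(P_1/P_0)P_0\dd\mu=\int(t-t_0)E_W\dd t=0$. The set $\{P_0P_1>0\}$ has positive measure, so $\chi$ has a zero $\lambda_0>0$. Put $\epsilon_1=\lambda_0\epsilon_0$, and choose $\epsilon_0>0$ so that the function $E_{\AEC}$ obtained from $\min\{\epsilon_0\gamma,\epsilon_1\}$ through~\eqref{Eq:ER} has the same integral as $E_W$. The first moments then agree as well.

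If $\epsilon_0>1$, the set~\eqref{Eq:setA} is a nonempty initial segment. If $\epsilon_1>1$, it is a nonempty final segment. Either case contradicts the observation, so $\epsilon_0$ and $\epsilon_1$ are probabilities.

\emph{Existence of the BAC.} Write $(a,b)=(c\bar\theta,c\theta)$ with $c,\theta\in[0,1]$. The integral of $E_{\BAC}$ is continuous in $(c,\theta)$. It is strictly increasing in $c$, because $R_{\BAC}$ is nondecreasing in $c$ and $R_{\BAC}(1)=c$. It is zero at $c=0$, and it is at least $\int E_W\dd t$ at $c=1$, where $R_{\BAC}=\min\{\gamma,1\}$. So the two integrals agree for exactly one value $c(\theta)$, which is continuous in $\theta$ since its graph is compact.

The set~\eqref{Eq:setB} is an initial segment for $\theta=0$ and a final segment for $\theta=1$. Hence $\int t(E_{\BAC}-E_W)\dd t$ is nonnegative at $\theta=0$ and nonpositive at $\theta=1$, and it vanishes for some $\theta$. \qed
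\end{proof}

In particular, we can say exactly how far the extremality of the BEC and the BSC extends.

\begin{corollary}
A binary-input channel $W$ is comparable with the BEC, or with the BSC, of the same $\alpha$-capacity if and only if the uniform input is optimal for $W$. In that case~\eqref{Eq:ext1} and~\eqref{Eq:ext2} hold with $\AEC=\mathrm{BEC}$ and $\BAC=\mathrm{BSC}$.
\end{corollary}
\begin{proof}
The BEC and the BSC lie in $\cB(C,\frac12)$, so Theorem~\ref{Thm:extremal} applies if $W$ does too. Conversely, comparable channels of equal positive $\alpha$-capacity have the same unique optimal input, and for $C=0$ every input is optimal. \qed
\end{proof}

The corollary applies whenever a unitary exchanges $\rho_0$ and $\rho_1$, and hence to every pair of pure output states.

\begin{remark}
Theorem~\ref{Thm:extremal} does not extend to arbitrary input alphabets. Consider finite classical channels with four inputs whose $\alpha$-capacity $C\in(0,\log2]$ is attained at the uniform input. They include a BEC applied to any balanced binary function of the input. A greatest element $(P_1,\dots,P_4)$ would therefore attain $C$ at the uniform distribution on every pair $\{i,j\}$. By strict concavity, $P_i^\alpha+P_j^\alpha$ would not depend on the pair. All $P_i$ would then coincide, contradicting $C>0$.
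\end{remark}

\subsection{A converse}

To decide pairs whose curves cross, we integrate further. The construction follows the factorization of the Stieltjes kernel into exponential kernels, see Hirschman and Widder~\cite{HW}, and is analogous to higher-order stochastic dominance.

For $f\in L^1(0,1)$, $r\in\mathbb R$ and $\xi\in(0,1)$, let $T_rf(\xi)=\int_0^1f(t)(\xi\ast t)^r\dd t$. For $m>0$ put
\begin{align}
U_mf(s)=ms^{m-1}\int_s^1\frac{f(t)}{t^m}\dd t,\qquad
V_mf(s)=m\bar s^{m-1}\int_0^s\frac{f(t)}{\bar t^m}\dd t .
\end{align}
These operators preserve nonnegativity and integrals. The $s$-derivatives of $s/(\xi\ast s)$ and $\bar s/(\xi\ast s)$ are $\xi/(\xi\ast s)^2$ and $-\bar\xi/(\xi\ast s)^2$, so Fubini's theorem gives
\begin{align}\label{Eq:step}
T_{-m}f=\xi\,T_{-m-1}U_mf=\bar\xi\,T_{-m-1}V_mf .
\end{align}

Given $r$, let $l$ be the least nonnegative integer larger than $r$, and set $m=l-r$ and $m_n=2l-r+2n$. Define
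\begin{align}
f^{(0)}&=\sum_{j=0}^l\binom lj\,U_{m+l-1}\cdots U_{m+j}\,V_{m+j-1}\cdots V_m\big[\bar t^{\,j}t^{l-j}f\big],\\
f^{(n+1)}&=V_{m_n+1}U_{m_n}f^{(n)},
\end{align}
where empty products are the identity. For $r<0$ we simply have $f^{(0)}=f$. Carrying out the inner integration shows that
\begin{align}\label{Eq:rec}
f^{(n+1)}(s)=(m_n+1)\int_0^1\min\Big\{\frac st,\frac{\bar s}{\bar t}\Big\}^{m_n}f^{(n)}(t)\dd t .
\end{align}
Expanding the first factor in $(\xi\ast t)^r=(\xi\bar t+\bar\xi t)^l(\xi\ast t)^{-m}$ and applying~\eqref{Eq:step} repeatedly, we get
\begin{align}\label{Eq:factor}
T_rf=(\xi\bar\xi)^{l+n}\,T_{-m_n}f^{(n)},\qquad n\ge0 .
\end{align}

Finally, let $\pi_n$ be the probability density on $\mathbb R$ proportional to $\cosh(u/2)^{-m_n}$, and put
\begin{align}
\delta_n=\int_{\mathbb R}\big(e^{m_0|u|/2}-1\big)\pi_n(u)\dd u,\qquad n\ge1.
\end{align}
These numbers depend only on $r$. They are finite because $m_n>m_0$, and they tend to zero by Laplace's method.

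\begin{lemma}\label{Lem:complete}
We have $T_rf\ge0$ on $(0,1)$ if and only if $f^{(n)}\ge-\delta_n|f|^{(n)}$ for all $n\ge1$. Here $|f|^{(n)}$ is the $n$th iterate of $|f|$.
\end{lemma}
\begin{proof}
If the inequalities hold, then $T_r(f+\delta_n|f|)\ge0$ by~\eqref{Eq:factor}, and we let $n\to\infty$.

For the other direction, use the variables $\sigma=\log(s/\bar s)$ and $\tau=\log(t/\bar t)$. Then $\mathrm dt=t\bar t\dd\tau$ and
\begin{align}
\min\Big\{\frac st,\frac{\bar s}{\bar t}\Big\}=\sqrt{\frac{s\bar s}{t\bar t}}\;e^{-|\sigma-\tau|/2},\qquad
s\ast t=2\sqrt{s\bar st\bar t}\,\cosh\frac{\sigma-\tau}2 .
\end{align}
Put $\hat f_n(\sigma)=(s\bar s)^{1-m_n/2}f^{(n)}(s)$, and let $\star$ denote convolution on $\mathbb R$. By~\eqref{Eq:factor}, $T_rf\ge0$ means $\pi_n\star\hat f_n\ge0$. By~\eqref{Eq:rec},
\begin{align}
\hat f_{n+1}=(m_n+1)\,e^{-m_n|\cdot|/2}\star\hat f_n .
\end{align}
For $n\ge1$ we thus have $\hat f_n=\kappa_n\star\hat f_0$, where $\kappa_n$ is the convolution of $e^{-m_0|\cdot|/2}$ with a positive measure. Therefore $|\kappa_n(\sigma-u)-\kappa_n(\sigma)|\le(e^{m_0|u|/2}-1)\kappa_n(\sigma)$, which gives $|\pi_n\star\kappa_n-\kappa_n|\le\delta_n\kappa_n$. It follows that
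\begin{align}
\hat f_n\ge\pi_n\star\hat f_n-\delta_n\,\kappa_n\star|\hat f_0|\ge-\delta_n\,\kappa_n\star|\hat f_0| .
\end{align}
Since $|f^{(0)}|\le|f|^{(0)}$, this proves the claim. \qed
\end{proof}

We now take $r=p-4$ and call $L_W^{(n)}$ the \emph{iterated $\alpha$-Lorenz curves} of $W$.

\begin{theorem}[A necessary and sufficient condition]\label{Thm:converse}
Let $\alpha\notin\{\frac13,\frac12\}$ and $W_1,W_2\in\cB(C,z)$, and let $\AEC$ and $\BAC$ be the extremal channels of this class. Put $g=L_1-L_2$ if $\frac13<\alpha<\frac12$, and $g=L_2-L_1$ otherwise.
\begin{enumerate}
\item[(a)] Each of the conditions $g\ge0$, $g^{(0)}\ge0$, $g^{(1)}\ge0,\dots$ implies the next one, and each implies $W_1\mca W_2$.
\item[(b)] We have $W_1\mca W_2$ if and only if
\begin{align}\label{Eq:iff}
g^{(n)}\ge-\delta_n\big(L_{\BAC}^{(n)}-L_{\AEC}^{(n)}\big)\qquad\text{for all }n\ge1 .
\end{align}
\item[(c)] Suppose that $\alpha<1$, or that both channels are classical with finitely many outputs. If there is an $\varepsilon>0$ with $I_\alpha(x,W_1)-I_\alpha(x,W_2)\ge\varepsilon\,x\bar x(x-z)^2$ for all $x$, then $g^{(n)}\ge0$ for all large $n$.
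\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{Thm:main} and continuity at $\xi=\frac12$, the relation $W_1\mca W_2$ is equivalent to $T_rg\ge0$. Part (a) follows from~\eqref{Eq:factor} and the positivity of the operators.

For (b), Theorem~\ref{Thm:extremal} gives $|g|\le L_{\BAC}-L_{\AEC}$, so~\eqref{Eq:iff} is necessary by Lemma~\ref{Lem:complete}. Conversely, \eqref{Eq:iff} and~\eqref{Eq:factor} give $T_rg\ge-\delta_nT_r(L_{\BAC}-L_{\AEC})$, and we let $n\to\infty$.

In (c), the hypothesis gives $\inf T_rg>0$, by~\eqref{Eq:main} and the derivative stated after~\eqref{Eq:H}. We claim that $T_rg_-$ is bounded, where $g_-=\max\{-g,0\}$. Note that $|g(t)|=O(\min\{t,\bar t\}^2)$ and $\min\{t,\bar t\}\le\xi\ast t\le1$. For $\alpha<1$ the claim follows because $r+2>-1$.

Now let $\alpha\ge1$ and let the alphabets be finite. Near $t=0$, each $E_i(t)$ is a constant multiple of $\bar t^{-p}$, so $g''(t)=c\,\bar t^{-p}$ there for some $c$. If $c<0$, then $g(t)\sim ct^2/2$. As $r+2\le-1$, Fatou's lemma would give $T_rg(\xi)\to-\infty$ for $\xi\to0$, which is impossible. So $g\ge0$ near $0$, and in the same way near $1$. Thus $g_-$ has compact support in $(0,1)$, and the claim follows again.

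Since $T_r|g|=T_rg+2T_rg_-$, there is an $\eta>0$ with $T_r(g-\eta|g|)\ge0$. Lemma~\ref{Lem:complete} then yields $g^{(n)}\ge(\eta-(1+\eta)\delta_n)|g|^{(n)}$, which is nonnegative for large $n$. \qed
\end{proof}

The error term in~\eqref{Eq:iff} has an interpretation in terms of channels. With probability $\delta_n/(1+\delta_n)$, replace $W_1$ by the greatest and $W_2$ by the least element of the class, and tell the receiver when this happens. Then the $n$th inequality in~\eqref{Eq:iff} is exactly the $n$th condition of (a) for the modified pair.

If the curves cross only once, two numbers per channel settle the question. Shorrocks and Foster~\cite{SF} have a result of the same type for income distributions. We write $D_\alpha$ for the \Renyi divergence.

\begin{corollary}
Let $\alpha\notin\{\frac13,\frac12\}$, and let $W_1=(P_0,P_1)$ and $W_2=(Q_0,Q_1)$ be classical channels in $\cB(C,z)$ such that $L_2-L_1$ changes sign exactly once. If the four divergences below are finite, then $W_1\mca W_2$ if and only if
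\begin{align}
D_\alpha(P_0\|P_1)\ge D_\alpha(Q_0\|Q_1)\quad\text{and}\quad D_\alpha(P_1\|P_0)\ge D_\alpha(Q_1\|Q_0).
\end{align}
\end{corollary}
\begin{proof}
Let $g$ be as in Theorem~\ref{Thm:converse}, with its sign change at $t_1\in(0,1)$. The derivative
\begin{align}
\frac{\mathrm d}{\mathrm d\xi}\frac{T_rg(\xi)}{(\xi\ast t_1)^r}=\frac r{(\xi\ast t_1)^{r+1}}\int_0^1(t_1-t)\,g(t)\,(\xi\ast t)^{r-1}\dd t
\end{align}
does not change sign. So $T_rg\ge0$ if and only if its limits at $0$ and $1$ are nonnegative. By~\eqref{Eq:main}, these limits are positive multiples of the corresponding limits of $(I_\alpha(x,W_1)-I_\alpha(x,W_2))/(x\bar x)$. Monotone convergence of the difference quotients under the integral gives
\begin{align}
\lim_{x\to0}\frac{I_\alpha(x,W_1)}x=\frac{e^{(\alpha-1)D_\alpha(P_0\|P_1)}-1}{\alpha-1},
\end{align}
read as $D_1(P_0\|P_1)$ for $\alpha=1$. This is strictly increasing in the divergence. The other three limits are analogous. \qed
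\end{proof}

\subsection{Arimoto mutual information}

Arimoto's mutual information~\cite{Arimoto} at the input $x$ equals $I_\alpha(x_\alpha,W)$, where $x_\alpha=x^\alpha/(x^\alpha+\bar x^\alpha)$. The map $x\mapsto x_\alpha$ is a bijection of $[0,1]$, so both definitions give the same order and the same $\alpha$-capacity. As in~\cite{H}, our results therefore also apply to Arimoto's mutual information and conditional entropy. The only change is that $x$ and $z$ stand for the tilted inputs.

\section{Conclusions}

The Lorenz curve method for the $\alpha$-more capable order needs neither symmetry nor commuting outputs. Among binary-input channels with a given $\alpha$-capacity and optimal input, the information gap is an explicit integral of the difference of two curves. This gives a weaker sufficient condition, the two extremal channels and a converse. The converse in general involves infinitely many conditions, and we have shown that one of them decides a pair only under the strictness assumptions of Theorem~\ref{Thm:converse}(c). For quantum outputs our results concern a single use of the channel and the Petz version of the information. We do not know whether they hold for the sandwiched version.

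\end{document}
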